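# Flow scalability in finitely many scenarios and weighted α-fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all the capacities in a network grow by a common factor, one would like the bandwidth of each route to grow by that factor. Borst, Walton and Zwart showed that, on connected networks with local traffic, utilities which achieve this for every traffic mix are weighted α-fair. We ask how many cases need to be checked. A *scenario* is one traffic mix together with one capacity vector, and it is checked at all scale factors. As in their result, marginal utilities are assumed to have range $(0,\infty)$.

Let $L\ge3$. Consider a connected topology whose routes have at most $L$ links, and in which some two links carry overlapping but non-nested sets of routes. We give $L+2$ explicit scenarios that force weighted α-fairness, however large the network is. This number cannot be lowered. For *any* $L+1$ scenarios on the linear network with $L$ links, we construct real-analytic utilities that scale exactly in all of them and are not weighted α-fair.

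The scenarios of the upper bound may use different capacity vectors. If one capacity vector is prescribed, then $n+4$ traffic mixes suffice on any connected network with $n$ routes, local traffic on each link, and at least one multi-link route.

## 1. Introduction

An operator who upgrades every link by the same factor expects all users to benefit in proportion. The weighted α-fair utilities of Mo and Walrand [10] meet this expectation. Borst, Walton and Zwart [3] named the property *flow scalability* and proved a converse: on linear networks, and on connected networks with local traffic, no other utility has it. Their hypothesis concerns every mix of flows on the routes. An operator will only care about a few. How much of the hypothesis does the conclusion need?

It needs more than a single mix. Take two links of equal capacity, a route $0$ through both, and local routes $1$ and $2$. Let the marginal utilities be
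$$U_0'(x)=\frac1x+\frac5{x^2},\qquad U_1'(x)=U_2'(x)=\frac1x+\frac9{x^2}.$$
Since $U_0'(x/3)=U_1'(x)+U_2'(x/2)$ for all $x$, the allocation scales exactly whenever one local route has twice as many flows as the other. These utilities are not weighted α-fair.

We show that finitely many scenarios do suffice, and we find the exact worst-case number. It is governed by route length. For routes of at most $L\ge3$ links, $L+2$ scenarios suffice on every connected topology for which scalability can force α-fairness at all. On the linear network with $L$ links, $L+1$ scenarios never suffice, whatever flows and capacities they use. In particular, the hypothesis of [3, Theorem 6.1] on the linear network with $L$ equal links can be cut to $L+2$ traffic mixes and no further.

The link between scale invariance and power utilities goes back to Bergson [4], Arrow [1] and Pratt [11]. For the bandwidth allocations introduced by Kelly [8], scalability also appears as a hypothesis in the stability analysis of Ye, Ou and Yuan [14]. The closest work is [3], and we know of no earlier bound on the number of scenarios. The proof in [3] varies the mix in order to reach Cauchy's functional equation. With finitely many mixes one obtains only dilation equations, like those studied by Choquet and Deny [5] and by Lau and Rao [9]. Such equations are well known to have log-periodic solutions in special cases. The work in our lower bound is to show that one of these cases can be arranged for every choice of $L+1$ scenarios.

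Sections 2 and 3 describe the network and its utilities, and Section 4 defines test sets of scenarios. Section 5 proves the upper bound and Section 6 the matching lower bound. Section 7 treats a prescribed capacity vector, and shows that the hypothesis of [3, Corollary 6.1] can also be reduced to finitely many mixes.

## 2. Network structure

A topology consists of finite sets $\mathcal J$ of links and $\mathcal R$ of routes, with a 0–1 incidence matrix $A$. We write $j\in r$ when $A_{jr}=1$. Every route uses at least one link. Given positive capacities $C=(C_j)$, an allocation $\Lambda\in\mathbb R_+^{\mathcal R}$ is feasible if $A\Lambda\le C$.

The topology is *connected* if any two routes are joined by a chain of routes in which neighbours share a link. Two links *cross* if some route uses both and each is used by a route that avoids the other.

A route is *local* if it uses one link only. The *local traffic condition* asks that every link have a local route. The *linear network* with $K\ge2$ links has a route $0$ through all the links and a local route $k$ on each link $k=1,\dots,K$.

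## 3. Network utility

Each route has a differentiable, strictly concave utility $U_r$ on $(0,\infty)$. As in [3, Theorem 6.1], we assume throughout that $f_r=U_r'$ has range $(0,\infty)$. So $f_r$ is continuous and strictly decreasing, with $f_r(0+)=\infty$ and $f_r(\infty)=0$.

A *traffic mix* $y\in\mathbb R_+^{\mathcal R}$ gives the number of flows on each route, and $r$ is *active* if $y_r>0$. The allocation $\Lambda(y;C)$ gives nothing to inactive routes and maximizes
$$\sum_{r:\,y_r>0}y_rU_r(\Lambda_r/y_r)\quad\text{subject to}\quad A\Lambda\le C .$$
Active routes receive positive rates. A feasible allocation is optimal exactly when there are prices $p_j\ge0$, vanishing on unsaturated links, with
$$f_r(x_r)=\sum_{j\in r}p_j,\qquad x_r=\Lambda_r/y_r,\qquad\text{for all active } r. \tag{1}$$

The utility $U=(U_r)$ is *weighted α-fair* if $f_r(x)=w_rx^{-\alpha}$ for all $r$, for some $\alpha>0$ and positive weights $w_r$.

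## 4. Flow scalability and test sets

**Definition 1.** A *scenario* is a pair $(y,C)$. A utility is *scalable in* $(y,C)$ if
$$\Lambda(y;aC)=a\Lambda(y;C)\qquad\text{for all }a>0 .$$

We always have $\Lambda(ay;aC)=a\Lambda(y;C)$, so an equivalent condition is $\Lambda(ay;C)=\Lambda(y;C)$ for all $a>0$. Flow scalability in the sense of [3] is scalability in $(y,C)$ for every $y$. By (1), a weighted α-fair utility is scalable in every scenario.

**Definition 2.** A set of scenarios is a *test set* if every utility that is scalable in each of them is weighted α-fair.

In a scalable scenario, (1) holds at capacities $aC$ with the rates $ax_r$ and some prices $p_j(a)$. Each scenario thus gives functional equations in $a$. The rates $x_r$ in these equations depend on the unknown utility. We call $x\mapsto f(dx)$, with $d>0$, a *dilate* of $f$.

## 5. Test sets and weighted α-fairness

We use the Choquet–Deny theorem [5] in the following form. If $h:\mathbb R\to\mathbb R$ is bounded and continuous, and $h(u)=\sum_{k=1}^m\pi_kh(u+v_k)$ with $\pi_k>0$ and $\sum_k\pi_k=1$, then every $v_k$ is a period of $h$. The next lemma is a simple case of the theory in [9].

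**Lemma 5.1.** *Let $f:(0,\infty)\to(0,\infty)$ be continuous and strictly decreasing. Suppose $f(x)=\sum_{k=1}^mf(c_kx)$ for all $x$, where $m\ge2$. Then, for some $\alpha>0$, every $\log c_k$ is a period of $h(u)=e^{\alpha u}f(e^u)$.*

*Proof.* Since $f(c_kx)<f(x)$, each $v_k=\log c_k$ is positive. Choose $\alpha>0$ with $\sum_kc_k^{-\alpha}=1$. Then $h(u)=\sum_kc_k^{-\alpha}h(u+v_k)$, and it remains to bound $h$.

For every $u$, some $k$ has $h(u+v_k)\le h(u)$. So there are points $0=u_0<u_1<\dots$, tending to infinity with bounded gaps, at which $h(u_i)\le h(0)$. As $f$ decreases, $h(u)\le e^{\alpha(u-u_i)}h(u_i)$ for $u\ge u_i$. Hence $h$ is bounded on $[0,\infty)$. For every $u$, some $k$ also has $h(u+v_k)\ge h(u)$. Iterating this extends the bound to $u<0$. ∎

For a set of links $B$, a *$B$-scenario* gives capacity $1$ to the links in $B$ and capacity $|\mathcal R|+1$ to the others, and has only active routes that meet $B$. Links outside $B$ are then never saturated.

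**Lemma 5.2.** *Let $m\in\{2,3\}$ and $B=\{j_1,\dots,j_m\}$. Suppose route $r_0$ uses all of $B$ and, for $k=1,\dots,m$, route $r_k$ meets $B$ exactly in $j_k$. Suppose each $f_{r_k}$ is a dilate of $f=f_{r_0}$. Consider the $B$-scenarios whose flows on $(r_0,\dots,r_m)$ are*
$$(1,1,1),\ (1,1,2),\ (1,1,3)\quad\text{if }m=2,\qquad\qquad(1,1,1,1),\ (1,1,2,3)\quad\text{if }m=3,$$
*with no other flows. If $U$ is scalable in them, then $f(x)=wx^{-\alpha}$ for some $w,\alpha>0$.*

*Proof.* Write $f_{r_k}(x)=f(d_kx)$. Each link $j_k$ has a positive price, so $x_{r_k}=(1-\Lambda_{r_0})/y_{r_k}$. Scalability gives $f(x)=\sum_kf(c_kx)$ with $c_k=d_kx_{r_k}/x_{r_0}$, and therefore
$$c_1/c_k=y_{r_k}\,d_1/d_k .$$
Apply Lemma 5.1 in each scenario. The exponent is the same each time, since it equals $-\lim_{x\to\infty}\log f(x)/\log x$. The periods of $h$ form a group containing every $\log(c_1/c_k)$. Comparing scenarios shows that this group contains $\log2$ and $\log3$. It is therefore dense, and $h$ is constant. ∎

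**Theorem 5.1.** *Let the topology be connected, and let its routes have at most $L$ links, where $L\ge3$.*

*i) If two links cross, there is a test set of at most $L+2$ scenarios. In these scenarios $y_r\in\{0,1,2,3\}$ and $C_j\in\{1,|\mathcal R|+1\}$.*

*ii) If no two links cross, there is no test set, finite or infinite.*

*Proof.* i) The idea is to colour the links so that one scenario per colour expresses every $f_r$ in terms of a single function.

Choose an inclusion-minimal set of links $\mathcal J'$ that still connects all the routes. Suppose first that $\mathcal J'=\{j\}$. The $\{j\}$-scenario with one flow on every route shows that all the $f_r$ are dilates of each other. Lemma 5.2, applied to two crossing links, completes a test set of four scenarios.

Now let $|\mathcal J'|\ge2$, and disregard the links outside $\mathcal J'$. Let $r_0$ be a route with the largest number $\ell$ of links. Then $\ell\ge2$, since otherwise one link would connect all the routes. Put $m=\min(\ell,3)$ and pick distinct links $j_1,\dots,j_m$ on $r_0$.

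By minimality, deleting $j_k$ splits the routes into several connected classes. Each class contains a route through $j_k$. Pick such a route $r_k$ outside the class of $r_0$. Then $r_k$ shares only $j_k$ with $r_0$. Also $r_k$ shares no link with $r_l$ for $l\ne k$, since otherwise the chain $r_k,r_l,r_0$ would avoid $j_k$.

Extend $r_0,\dots,r_m$ to a list of all the routes in which each $r_i$, $i\ge1$, shares a link $j_i$ with an earlier route. Call a link of $r_i$ *new* if no earlier route uses it, and *old* otherwise. Give the links of $r_0$ the colours $1,\dots,\ell$. Then, for $i=1,2,\dots$, give the new links of $r_i$ distinct colours, all different from that of $j_i$. This is possible because there are at most $\ell-1$ of them.

Let $B_\chi$ be the set of links of colour $\chi$. Take the $B_\chi$-scenario with one flow on every route that meets $B_\chi$. If $U$ is scalable in these $\ell$ scenarios, there are rates $x_{\chi r}$ and a single price function $p_j$ for each link such that
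$$f_r(ax_{\chi r})=\sum_{j\in r\cap B_\chi}p_j(a)\qquad\text{for all }a>0,\text{ whenever $r$ meets }B_\chi. \tag{2}$$

Let $V$ be the linear span of the dilates of $f=f_{r_0}$. We show by induction on $i$ that $V$ contains $f_{r_i}$ and the prices of all links on $r_i$. For $i=0$ this is immediate from (2). For $i\ge1$, apply (2) to $r_i$ with the colour of $j_i$. Only old links appear on the right, so $f_{r_i}\in V$. Next apply (2) with the colour of a new link $j$ of $r_i$. The other links that appear are old, so $p_j\in V$.

For $1\le k\le m$, all links of $r_k$ other than $j_k$ are new. So $j_k$ is the only link of its colour on $r_k$, as it is on $r_0$. By (2), $f_{r_k}$ is a dilate of $f$. After adding the scenarios of Lemma 5.2 we obtain $f(x)=wx^{-\alpha}$. Then $V$ consists of the multiples of $x^{-\alpha}$, and $U$ is weighted α-fair. We have used $\ell+2$ scenarios if $\ell\ge3$, and five if $\ell=2$.

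ii) Give every route the same marginal utility $f$. It is known that the allocation then does not depend on $f$ (see [2, 6]). We check scalability directly.

Order the links by decreasing number of routes, breaking ties arbitrarily. Given prices satisfying (1), let $P_j$ be the sum of $p_l$ over those links $l$, up to and including $j$, that carry every route through $j$. Put $\phi(p)=f(af^{-1}(p))$ and $\phi(0)=0$. The numbers $\phi(P_j)-\phi(P_j-p_j)$ are nonnegative and vanish when $p_j=0$. The links on a route $r$ carry nested sets of routes, so along an active route $r$ these numbers telescope to $\phi(f(x_r))=f(ax_r)$. They are therefore prices for $a\Lambda$ at capacities $aC$. So every common utility is scalable in every scenario. ∎

## 6. A lower bound for linear networks

We now show that the number $L+2$ is best possible.

**Theorem 6.1.** *Take any $K+1$ scenarios on the linear network with $K\ge2$ links. There is a utility that is scalable in all of them and is not weighted α-fair. Its marginal utilities have the form*
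$$f_r(x)=x^{-\alpha}\big(w_r+\varepsilon\operatorname{Re}(c_rx^{-i\omega})\big), \tag{3}$$
*with $\alpha,\varepsilon,w_r>0$, a real $\omega\ne0$, and a nonzero complex vector $c$.*

*Proof.* The idea is to tune $\alpha$ and the weights until a certain determinant vanishes at a complex exponent $\alpha+i\omega$ as well as at $\alpha$.

**Step 1: reduction to a determinant.** Put $n=K+1$, and write the scenarios as $(y_t,C_t)$ for $t=1,\dots,n$. A scenario in which route $0$ is inactive, or is the only active route, is scalable for every utility. Replacing such scenarios, we may assume that $y_{t0}>0$ and that $S_t=\{k\ge1:y_{tk}>0\}$ is nonempty.

For $0<\lambda_t<\min_kC_{tk}$ and $s\in\mathbb C$, define
$$\xi_{t0}=\frac{y_{t0}}{\lambda_t},\qquad \xi_{tk}=\frac{y_{tk}}{C_{tk}-\lambda_t},\qquad \gamma_t(\lambda_t,s)=\big(-\xi_{t0}^s,\ \xi_{t1}^s,\dots,\xi_{tK}^s\big),$$
with the convention $0^s=0$. The $\xi_{tr}$ are the reciprocals of the per-flow rates when route $0$ receives $\lambda_t$. Let $M(\lambda,s)$ be the $n\times n$ matrix with rows $\gamma_t$. Let $M^\circ(\lambda,s)$ be this matrix without its column $0$.

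It suffices to find $\lambda$, $\alpha>0$, a positive vector $w$ and a real $\omega\neq0$ such that
$$M(\lambda,\alpha)w=0\qquad\text{and}\qquad\det M(\lambda,\alpha+i\omega)=0. \tag{4}$$
Indeed, take $c\ne0$ in the kernel of the second matrix and define $f_r$ by (3). For small $\varepsilon$, each $f_r$ is strictly decreasing with range $(0,\infty)$. It is not a power when $c_r\ne0$. By (4),
$$f_0(a/\xi_{t0})=\sum_{k\in S_t}f_k(a/\xi_{tk})\qquad\text{for all }a>0.$$
By (1), at capacities $aC_t$ route $0$ receives $a\lambda_t$, and route $k\in S_t$ receives $a(C_{tk}-\lambda_t)$. So every scenario is scalable.

**Step 2: parameters.** Normalize $w_0=1$ and put $\theta=(\alpha,w_1,\dots,w_K)\in(0,\infty)^n$. A prime will denote differentiation in $\lambda_t$. We have $\gamma_t'(\lambda_t,\alpha)\cdot w>0$, and $\gamma_t\cdot w\to-\infty$ as $\lambda_t\downarrow0$.

Let $\Theta$ be the set of $\theta$ for which $M(\lambda,\alpha)w=0$ has a solution $\lambda=\lambda(\theta)$ in the permitted range. This set is open and nonempty, and it is preserved when the $w_k$ increase. The solution is unique and smooth in $\theta$, with
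$$\frac{\partial\lambda_t}{\partial w_k}=-\frac{\xi_{tk}^\alpha}{\gamma_t'\cdot w}. \tag{5}$$
So the $w$-columns of the $n\times n$ Jacobian of $\theta\mapsto\lambda(\theta)$ form the matrix $M^\circ(\lambda(\theta),\alpha)$, with its rows rescaled. The rows of $M(\lambda(\theta),\alpha)$ are orthogonal to $w$, so they satisfy the same linear relations as the rows of $M^\circ(\lambda(\theta),\alpha)$.

**Step 3: the Jacobian is singular on an open set.** Shrink this set to an open box on which the Jacobian, and every set of rows of $M^\circ(\lambda(\theta),\alpha)$, has constant rank.

Suppose $M^\circ$ has rank $K$. Then the Jacobian has rank $n-1$, so $\lambda$ is constant along some regular curve in the box. The $w$-columns are independent, so $\alpha$ varies along this curve. The entire function $s\mapsto\det M(\lambda,s)$ thus vanishes on an interval, and hence everywhere. This gives (4).

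Suppose instead that $M^\circ$ has rank less than $K$. Fix a basis $B_0$ among its rows. Any other row, indexed by $*$, lies in a minimal dependent set $I=B\cup\{*\}$ with $\emptyset\ne B\subseteq B_0$. We claim that the rows $I$ of $M^\circ(\lambda(\theta),s)$ are dependent for every $s\in\mathbb C$.

If $|B|=1$, the two vectors $(\xi_{tk})_{k\ge1}$, $t\in I$, are proportional, and the claim is clear.

If $|B|\ge2$, we differentiate the dependence, as in Terracini's lemma on secant varieties. Fix $\alpha$. By (5), the map $w\mapsto(\lambda_t)_{t\in B}$ is a submersion. Along a local section of it, $\lambda_*$ is a smooth function of the free variables $(\lambda_t)_{t\in B}$, and
$$\gamma_*(\lambda_*,\alpha)=\sum_{t\in B}\kappa_t\,\gamma_t(\lambda_t,\alpha)$$
with smooth, nowhere vanishing coefficients $\kappa_t$. Let $P$ be the span of the $\gamma_t$, $t\in B$. Differentiating in $\lambda_t$ gives
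$$\frac{\partial\lambda_*}{\partial\lambda_t}\,\gamma_*'-\kappa_t\gamma_t'\in P .$$
Now $P$ is orthogonal to $w$ and $\gamma_t'$ is not. Therefore $\partial\lambda_*/\partial\lambda_t\ne0$. Moreover the space $W=P+\mathbb R\gamma_t'$ has dimension $|I|$, and it is the same for every $t\in B$.

Given $u\in B$, choose $t\in B\setminus\{u\}$. The vectors $\gamma_v$ $(v\in B)$ and $\gamma_t'$ form a basis of $W$, and their $\lambda_u$-derivatives are $0$ or $\gamma_u'\in W$. So $W$ is locally constant. This fixed space contains an arc of each curve $\gamma_t(\cdot,\alpha)$, $t\in I$. By analyticity it contains the whole of each curve. Letting $\lambda_t\downarrow0$ in $\lambda_t^\alpha\gamma_t$ shows that it contains $(1,0,\dots,0)$.

Deleting coordinate $0$ thus maps $W$ onto a space of dimension $|I|-1$. So the rows $I$ of $M^\circ(\lambda,\alpha)$ are dependent for *all* permitted $\lambda$. This holds for an interval of values of $\alpha$. The relevant minors are entire in $s$, so the claim follows.

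Now fix $\theta$ in the box. For small $\omega\ne0$, the rows $B_0$ of $M^\circ(\lambda(\theta),\alpha+i\omega)$ remain independent. By the claim they span the other rows. This matrix therefore has rank less than $K$, which gives (4).

**Step 4: the remaining case.** We may now assume that the Jacobian is nonsingular on a dense set $\Theta^*\subseteq\Theta$. Near the image of any point of $\Theta^*$ there is a smooth local inverse $\lambda\mapsto(\alpha(\lambda),w(\lambda))$. We need $\lambda$ in such a neighbourhood, and $\omega\ne0$, with
$$\det M(\lambda,\alpha(\lambda)+i\omega)=0. \tag{6}$$

Fix $\theta^*=(\alpha,w_1,\dots,w_K)\in\Theta^*$ and put $b_{tk}=y_{tk}/C_{tk}$. For $\tau\in\mathbb R$ and $\eta\in\mathbb R^n$, define the $n\times K$ matrix $Q=Q(\tau,\eta)$ by
$$Q_{tk}=b_{tk}^{\alpha+i\tau}\,e^{i\eta_t/C_{tk}} .$$

This matrix has rank $K$ somewhere. To see this, note that the functions $\eta_t\mapsto e^{i\eta_t/C}$ are linearly independent for distinct $C$. So the rows $t$ of $Q(0,\eta)$, as $\eta_t$ varies, span the restrictions of $(b_{tk}^\alpha)_k$ to each class of links with equal $C_{tk}$. Their span therefore contains row $t$ of $M^\circ(\lambda(\theta^*),\alpha)$. The latter matrix has rank $K$ by (5), and minors are multilinear in the rows.

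Let $D_t=D_t(\tau,\eta)$ be the signed maximal minors of $Q$, so that $\det[v\,|\,Q]=\sum_tD_tv_t$ and $\sum_tD_tQ_{tk}=0$. Let $I$ be the nonempty set of $t$ for which $D_t$ is not identically zero. By analyticity, all these $D_t$ are nonzero on a dense open set $O$. The triangle inequality gives
$$|D_t|\,b_{tk}^\alpha\le\sum_{u\ne t}|D_u|\,b_{uk}^\alpha\qquad\text{for all }k. \tag{7}$$
With $N_t=\sum_{k\ge1}w_kb_{tk}^\alpha>0$, it follows that
$$|D_t|N_t\le\sum_{u\ne t}|D_u|N_u. \tag{8}$$

**Step 5: at some $(\tau,\eta)\in O$, (8) is strict for all $t\in I$.** The numbers $|D_t|N_t$, $t\in I$, are then the side lengths of a nondegenerate convex polygon. Hence
$$\Psi(\varphi)=\sum_tD_tN_te^{i\varphi_t},\qquad\varphi\in\mathbb R^n,$$
has a zero at which its real derivative maps onto $\mathbb C$. Fix a compact cube centred at this zero. On a small transversal circle, $\Psi$ has winding number $\pm1$. So every continuous function that is uniformly close enough to $\Psi$ on the cube has a zero there.

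For $q=1,2,\dots$, choose $\theta^q\in\Theta^*$ within distance $1/q$ of $(\alpha,qw_1,\dots,qw_K)$. Let $\alpha^q$ be its first coordinate, and let $\lambda^q$ and $\xi^q_{tr}$ be the associated values. From $M(\lambda^q,\alpha^q)w^q=0$ we get
$$\lambda^q\to0,\qquad \xi^q_{tk}\to b_{tk},\qquad q^{-1}(\xi^q_{t0})^{\alpha^q}\to N_t . \tag{9}$$

Fix $q$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\omega\to\infty$ along which $(\xi^q_{tr})^{i\omega}\to(\xi^q_{tr})^{i\tau}$ for every nonzero $\xi^q_{tr}$. Choose $\beta_t\in[0,2\pi)$ congruent to $\tau\log\xi^q_{t0}-\eta_t/\lambda^q_t$ modulo $2\pi$. For $\varphi$ in the cube, set
$$\lambda_t=\lambda_t^q+\delta_t/\omega,\qquad\delta_t=\eta_t+\lambda^q_t(\beta_t-\varphi_t).$$
For large $\omega$, this $\lambda$ lies in the domain of the local inverse at $\theta^q$. Along our sequence, the entries $(t,0)$ and $(t,k)$ of $M(\lambda,\alpha(\lambda)+i\omega)$ converge, uniformly in $\varphi$, to
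$$-(\xi^q_{t0})^{\alpha^q+i\tau}e^{-i\delta_t/\lambda_t^q}=-(\xi^q_{t0})^{\alpha^q}e^{i\varphi_t}\qquad\text{and}\qquad(\xi^q_{tk})^{\alpha^q+i\tau}e^{i\delta_t/(C_{tk}-\lambda^q_t)} .$$

Now let $q\to\infty$. Then $\delta_t\to\eta_t$ uniformly. By (9), the first expression divided by $q$ tends to $-N_te^{i\varphi_t}$, and the second tends to $Q_{tk}$. So if we choose $q$ large and then $\omega$ large, $-q^{-1}\det M(\lambda,\alpha(\lambda)+i\omega)$ is uniformly close to $\Psi$. It has a zero, which proves (6).

**Step 6: at every point of $O$, (8) is an equality for some $t\in I$.** Finitely many relatively closed sets then cover $O$. So one index, say $1\in I$, gives equality on a nonempty open set $O'$. On $O'$, (7) is an equality for $t=1$ and every $k$.

It follows that $S_t\subseteq S_1$ for $t\in I$. Also, for $t\in I\setminus\{1\}$ and $k\in S_t$, the number $D_tQ_{tk}$ is a negative multiple of $D_1Q_{1k}$. For $k,l\in S_t$, the ratio $Q_{tk}Q_{1l}/(Q_{1k}Q_{tl})$ is therefore positive throughout $O'$. Its argument is
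$$\tau\log\frac{b_{tk}b_{1l}}{b_{1k}b_{tl}}+\eta_t\Big(\frac1{C_{tk}}-\frac1{C_{tl}}\Big)-\eta_1\Big(\frac1{C_{1k}}-\frac1{C_{1l}}\Big),$$
so all three coefficients vanish. Thus $C_{tk}$, $C_{1k}$ and $b_{tk}/b_{1k}$ do not depend on $k\in S_t$. For every $\lambda$ we can therefore write
$$\xi_{tk}=g_t\,\xi_{1k}\qquad(t\in I,\ k\in S_t),$$
where $g_1=1$ and, for $t\ne1$, $g_t>0$ depends only on $(\lambda_1,\lambda_t)$ and increases with $\lambda_t$.

The rows $I$ of $Q$, and the rows $I$ of $M^\circ(\lambda,s)$, are now both obtained from one 0–1 matrix by multiplying rows and columns by nonzero numbers. The former are dependent, so the latter are dependent for all $\lambda$ and $s$.

Start from $\lambda(\theta^*)$ and take $\omega$ large. For $t\in I\setminus\{1\}$, the ratio $\xi_{t0}/(g_t\xi_{10})$ is continuous and strictly decreasing in $\lambda_t$. So we can move each such $\lambda_t$ slightly, staying in the domain of the local inverse, until
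$$\xi_{t0}^{\,i\omega}=(g_t\,\xi_{10})^{i\omega}.$$
Put $c_r=w_r(\lambda)\,\xi_{1r}^{-i\omega}$ for $r\in\{0\}\cup S_1$, and $c_r=0$ otherwise. For every $t\in I$,
$$\gamma_t(\lambda_t,\alpha(\lambda)+i\omega)\cdot c=g_t^{\,i\omega}\;\gamma_t(\lambda_t,\alpha(\lambda))\cdot w(\lambda)=0 .$$
Since $c_0\ne0$, the linear relation among the rows $I$ of $M^\circ$ extends to column $0$. This proves (6), and the theorem. ∎

**Corollary 6.1.** *On the linear network with $K\ge3$ links, the smallest test set has exactly $K+2$ scenarios. A smallest test set exists in which all capacities equal $1$.*

*Proof.* Theorem 6.1 gives the lower bound. For the upper bound, take unit capacities. For each $k$, use the mix with one flow on route $0$ and one on route $k$. This shows that $f_k$ is a dilate of $f_0$. Add the mixes $(1,1,1,1,0,\dots,0)$ and $(1,1,2,3,0,\dots,0)$. Links with no active local route are unsaturated, so the proof of Lemma 5.2 applies. ∎

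**Remark 1.** For $K=2$, Theorems 5.1 and 6.1 show that the smallest test set has four or five scenarios. We have not determined which.

## 7. Test sets with prescribed capacities

The scenarios of Theorem 5.1 use several capacity vectors. Under the local traffic condition, any one vector will do, at the price of a bound that grows with the network.

We use Landau's theorem [13, Chapter II, Theorem 5b]: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity of the transform. The way it is applied below is classical for mean-periodic functions [7]. The dimension count is in the spirit of Sontag [12].

**Theorem 7.1.** *Suppose the topology is connected, satisfies the local traffic condition, and has a route with at least two links. For every capacity vector $C$, there is a test set of at most $|\mathcal R|+4$ scenarios, all with capacities $C$.*

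*Proof.* Fix a local route $\rho(j)$ for each link $j$. Let $j^*$ be a link of least capacity on a route $r\neq\rho(j^*)$. Suppose the active routes are $r$, $\rho(j^*)$, and possibly the local route of one other link of $r$. Then $\Lambda_r<C_{j^*}$, so links with no active local route are unsaturated. Scalability therefore gives
$$f_r(ax_r)=\sum_{\text{active }\rho(j)}f_{\rho(j)}(ax_{\rho(j)})\qquad\text{for all }a>0. \tag{10}$$

Let route $0$ have at least two links. Let route $1$ be the local route of a least-capacity link on it, and route $2$ that of another of its links. Write $C_1\le C_2$ for the two capacities and put $f=f_0$. One mix on routes $0$ and $1$ gives $f_1(x)=f(dx)$ for some $d>0$.

Now take six mixes $y_1,\dots,y_6\in(0,\infty)^3$ on routes $0,1,2$. We claim that, outside a null set of choices that does not depend on $U$, scalability in them forces $f$ to be a power.

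Let $x_{tr}$ be the per-flow rates in mix $t$, and let $\lambda_t$ be the bandwidth of route $0$. Put
$$F(u)=f(e^{-u}),\qquad \mu_t=\log\frac{x_{t2}}{d\,x_{t1}},\qquad \nu_t=\log\frac{x_{t2}}{x_{t0}} .$$
Then $F$ is strictly increasing with $F(-\infty)=0$. By (10) and the capacity constraints,
$$f_2(e^{-u})=F(u+\nu_t)-F(u+\mu_t), \tag{11}$$
$$y_t=x_{t2}^{-1}\big(\lambda_te^{\nu_t},\ (C_1-\lambda_t)\,d\,e^{\mu_t},\ C_2-\lambda_t\big). \tag{12}$$
In particular $\mu_t<\nu_t$.

If the six intervals $I_t=[\mu_t,\nu_t]$ coincide, (12) puts all the $y_t$ in a common plane through the origin. Such choices form a null set, which we exclude. So two intervals differ. By (11), neither contains the other, and we may assume $\mu_1<\mu_2$ and $\nu_1<\nu_2$. Then (11) gives $F(u+\nu_2)\le2F(u+\max(\mu_2,\nu_1))$, so $F$ grows at most exponentially.

Put $E_t(s)=e^{\nu_ts}-e^{\mu_ts}$. The function
$$\frac{e^{-\mu_2s}}{s}\,(E_2-E_1)(s)=\int_{I_2\setminus I_1}e^{s(u-\mu_2)}du-\int_{I_1\setminus I_2}e^{s(u-\mu_2)}du$$
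has a positive derivative for real $s$. So $E_2-E_1$ has at most one positive zero, and such a zero is simple.

Consider the transforms
$$\Phi_+(s)=\int_0^\infty F(u)e^{-su}du,\qquad\Phi_-(s)=-\int_{-\infty}^0F(u)e^{-su}du .$$
They converge for $\operatorname{Re}s>\alpha_+$ and $\operatorname{Re}s<\alpha_-$ respectively, with abscissae $\alpha_+\in[0,\infty)$ and $\alpha_-\in[0,\infty]$. Replacing $F(u)$ by $F(u+v)$ changes either transform $\Phi_\pm$ into $e^{vs}\big(\Phi_\pm(s)-\int_0^vF(u)e^{-su}du\big)$. By (11), $(E_t-E_1)\Phi_+$ and $(E_t-E_1)\Phi_-$ are therefore restrictions of the same entire function. So $\Phi_+$ and $\Phi_-$ extend to one meromorphic function $\Phi$, and each pole of $\Phi$ is a zero of every $E_t-E_1$.

Since $F(-\infty)=0$, we have $s\Phi_-(s)\to0$ as $s\uparrow0$, so $0$ is not a pole. By Landau's theorem, $\alpha:=\alpha_+$ is a pole. It is thus the unique positive zero of $E_2-E_1$, and the pole is simple. As $\Phi_-$ is holomorphic where it converges, $\alpha_-\le\alpha$. Landau's theorem then makes $\alpha_-$ a pole too, so $\alpha_-=\alpha$.

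Let $h(u)=e^{-\alpha u}F(u)$. For $\delta>0$, the Fourier transform of $h(u)e^{-\delta|u|}$ is
$$\Phi(\alpha+\delta+i\omega)-\Phi(\alpha-\delta+i\omega).$$
Taking $\omega=0$ gives $\int_{-T}^Th=O(T)$, so $h$ is a tempered distribution. Suppose $\Phi$ has no other pole on the line $\operatorname{Re}s=\alpha$. Letting $\delta\downarrow0$ shows that the Fourier transform of $h$ is supported at the origin. Then $h$ is a positive polynomial with $\int_{-T}^Th=O(T)$, so it is constant and $f$ is a power.

Otherwise there is a pole $s=\alpha(1+i\tau)$ with $\tau\ne0$. Neither $w=E_t(\alpha)>0$ nor $E_t(s)$ depends on $t$. Define $z_t>0$ by
$$e^{\alpha\mu_t}=wz_t,\qquad e^{\alpha\nu_t}=w(1+z_t). \tag{13}$$
Then $g(\tau,z_t)=g(\tau,z_1)$ for all $t$, where $g(\tau,z)=(1+z)^{1+i\tau}-z^{1+i\tau}$.

For $\tau\ne0$, the function $g(\tau,\cdot)$ is real-analytic and nonconstant. So at each solution of $g(\tau,z)=g(\tau,z_1)$, the real or imaginary part of some $z$-derivative of the difference, possibly of order zero, has a simple zero in $z$. By the implicit function theorem, all solutions lie on countably many graphs of smooth functions $z=z(\tau,z_1)$.

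By (12) and (13), the point $(y_1,\dots,y_6)\in\mathbb R^{18}$ then lies in the image of one of countably many smooth maps of the $17$ variables
$$\alpha,\ w,\ d,\ \tau,\ z_1,\ (\lambda_t,x_{t2})_{t=1}^6 .$$
These maps do not depend on $U$, and their images are null. This proves the claim.

Call a route *known* once its marginal utility has been shown to be a multiple of $x^{-\alpha}$. Call a link $j$ known once $\rho(j)$ is known. Seven mixes have made routes $0$, $1$ and $2$ known. Take any route $r$ through a known link $j$, and let $j^*$ be a least-capacity link on $r$.

- If exactly one of $r$ and $\rho(j^*)$ is known, a mix on these two routes makes the other known, by (10).
- If neither is known, use one mix on $\{r,\rho(j^*)\}$ and one on $\{r,\rho(j^*),\rho(j)\}$. They show that $f_{\rho(j^*)}$ is a dilate of $f_r$, and that $f_r(x)-f_r(d'x)=\kappa x^{-\alpha}$ for some $d',\kappa>0$. Then $d'>1$, and telescoping with $f_r(\infty)=0$ makes both routes known.
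- Each remaining unknown link $l$ of $r$ then becomes known through one mix on $\{r,\rho(j^*),\rho(l)\}$.

This costs one mix for each newly known route. By connectedness it reaches every route. The total is $7+(|\mathcal R|-3)$. ∎

Together, Theorems 6.1 and 7.1 show that the linear network with $K$ links and any prescribed capacities needs between $K+2$ and $K+5$ traffic mixes.

**Remark 2.** The local traffic condition cannot simply be dropped from Theorem 7.1. Take the linear network with two unit links, and add a link of capacity $1/2$ used only by route $0$. Given finitely many mixes, put
$$f_1(x)=f_2(x)=\frac1x+\frac1{1+x},\qquad f_0(x)=\frac{w_0}{x},$$
where $w_0y_0\ge2(y_1+y_2)$ in each mix with $y_0>0$. By (1), route $0$ saturates the added link at every scale whenever it is active. All the mixes are therefore scalable. So no finite test set uses this capacity vector alone, although the same topology has a test set of five scenarios by Theorem 5.1.
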